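\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\Large\bf A short proof of consistency for distributed Bayesian estimation in coloured graphical Gaussian models}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The precision matrix of a large coloured graphical Gaussian model can be estimated by averaging posterior means computed in local marginal models. Li, Gao and Massam bounded the error of this estimate by a multiple of $p^{3/2}/\sqrt n$, for $p$ variables and $n$ observations, when $p^{13}(\log p)^2/\sqrt n\to0$. We derive their bound from an integration by parts and a Chernoff bound, with no normal approximation of the posterior. The constant is explicit, and the sample size need only be of order $p^2$. The same two lemmas treat the case of fixed $p$ and that of local models of bounded dimension. Our probability bound is stronger than the one reached in the original proof. The original statement displays a further factor $\log p$ in the exponent; we show that this version is false in general, and true when the neighbourhoods have size $O(p/\log p)$.
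\end{abstract}

\section{INTRODUCTION}

This paper is concerned with Bayesian estimation in the RCON models of \citet{HL08}. These are graphical Gaussian models in which a colouring of the vertices and edges forces some entries of the precision matrix $K$ to be equal. The conjugate prior of \citet{DY79} for such a model is the coloured $G$-Wishart distribution, for which \citet{MLG18} constructed a sampler. Sampling becomes slow when the number $p$ of variables is large. For maximum likelihood estimation without colours, \citet{Meng14} had dealt with large $p$ by fitting a relaxed marginal model around each vertex. \citet{LGM16} carried this idea over to coloured models and to the posterior mean, and obtained a distributed estimate $\tilde\theta$ of the vector $\theta_0$ of free entries of $K$.

Their main result, Theorem 4.1, bounds $\|\tilde\theta-\theta_0\|$ by a multiple of $p^{3/2}/\sqrt n$, outside an event of exponentially small probability, when $p$ grows with the sample size $n$. The proof compares each local posterior with a normal distribution by the method of \citet{Ghosal00}, and controls the score by a deviation inequality of \citet{SZ13}. It rests on some twenty auxiliary results and requires $p^{13}(\log p)^2/\sqrt n\to0$. Normal approximations with a better dependence on the dimension can be found in \citet{Spok13} and \citet{Kat23}. For $G$-Wishart priors on uncoloured decomposable graphs, posterior convergence rates were given by \citet{BG14}, \citet{XKG15} and \citet{Sarkar23}.

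We will show that the theorem does not need any approximation of the posterior. After a linear change of variables, the true precision matrix of a local model is the identity $I$, and the posterior density is proportional to $|\Omega|^{m/2}\exp\{-\frac12\tr(\Omega W)\}$ on a cone of dimension $d$. Integration by parts gives the exact identity
\begin{equation}\label{key}
m\,\E_*\tr(\Omega+\Omega^{-1}-2I)=2d-\E_*\tr\{(\Omega-I)(W-mI)\},
\end{equation}
where $\E_*$ is the posterior expectation. With $r=\|\Omega-I\|_F$, the trace on the left is at least $r^2/(1+r)$, while the trace on the right is linear in $\Omega-I$. This bounds $\E_*r$. The normalizing constant and the tails of the posterior never have to be estimated.

The tools are known ones. The closest argument is that of \citet[Proposition 2]{DGP18}, who use the same two integration by parts formulas as we do to study exponentially weighted aggregates in linear regression. Related bounds for Gaussian denoising are in \citet{DL20}, and \citet{Rosa26} uses integration by parts for posterior contraction and Bernstein--von Mises theorems. Our lower bound $r^2/(1+r)$, which takes the place of the quadratic loss in regression, is the self-concordance inequality for $-\log\det$; see \citet[Section 4.1]{Nest04}. Our deviation bound combines the usual estimate of the chi-square Laplace transform, as in \citet{LM00}, with the method of mixtures, as in \citet{PKL04}. What we add is the observation that these tools suffice for the coloured $G$-Wishart posterior on any graph. Each of them is proved below in the form in which it is used.

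Section 2 defines the estimate. Sections 3, 4 and 5 state the results for fixed $p$, for growing $p$ and for local models of bounded dimension; the theorems carry the same numbers as their counterparts in \citet{LGM16}. Section 6 settles a discrepancy between the statement and the proof of their Theorem 4.1. The proofs of the theorems are in the Appendix, and do not depend on Section 6.

\section{Preliminaries}

\subsection{The coloured model}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $|\cdot|$ for the determinant of a matrix and the size of a set. Symmetric matrices carry the inner product $\langle A,B\rangle=\tr(AB)$, with associated Frobenius norm $\|\cdot\|_F$.

A coloured graph $\mathcal G$ is an undirected graph on $V=\{1,\ldots,p\}$ with a partition of its vertices into classes $V_k$ and of its edges into classes $E_k$. Let $P_{\mathcal G}$ be the cone of positive definite matrices which vanish at the missing edges and are constant on each class. The common values on the classes form the parameter $\theta$. We observe independent vectors $X_1,\ldots,X_n$ with distribution $N_p(0,\Sigma_0)$, where $K_0=\Sigma_0^{-1}\in P_{\mathcal G}$ has parameter $\theta_0$.

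\subsection{Local models and the distributed estimate}

Let $N_i$ be the set of vertices within distance one of $i$ (one-hop case) or within distance two of $i$ (two-hop case). Put $p_i=|N_i|$, and let $X_j^i$ be the restriction of $X_j$ to $N_i$. The buffer set $B_i$ consists of the vertices of $N_i$ having a neighbour in $N_i^c=V\setminus N_i$; note that $i\notin B_i$. The relaxed local model is given by the linear space $L_i$ of symmetric matrices indexed by $N_i$ whose entries in $B_i\times B_i$ are free and whose other entries obey the zero and colour constraints of $\mathcal G$. Its dimension $S_i$ is at most $p^2$.

The precision matrix of $X_j^i$ is the Schur complement
\[
K_0^i=(K_0)_{N_i,N_i}-(K_0)_{N_i,N_i^c}\,[(K_0)_{N_i^c,N_i^c}]^{-1}(K_0)_{N_i^c,N_i}.
\]
The subtracted matrix is positive semidefinite and supported on $B_i\times B_i$. Hence $K_0^i\in L_i$, $\|K_0^i\|\le\|K_0\|$, and $(K_0^i)_{il}=(K_0)_{il}$ for $l\in N_i$.

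The local coloured $G$-Wishart prior has density proportional to
\[
|K^i|^{(\delta^i-2)/2}\exp\{-\tfrac12\langle K^i,D^i\rangle\}
\]
on the positive definite elements $K^i$ of $L_i$, where $\delta^i>0$ and $D^i$ is positive definite. In asymptotic statements, $\delta^i$ and $\|D^i\|$ are uniformly bounded; the proofs of \citet{LGM16} take $\delta^i$ constant and $D^i=I$. Let $\tilde K^i$ be the posterior mean of $K^i$ given $X_1^i,\ldots,X_n^i$. The distributed estimate $\tilde\theta=g(\tilde K^1,\ldots,\tilde K^p)$ is defined by the linear map
\[
\tilde\theta_{V_k}=\frac1{|V_k|}\sum_{i\in V_k}\tilde K^i_{ii},\qquad
\tilde\theta_{E_k}=\frac1{2|E_k|}\sum_{\{i,l\}\in E_k}(\tilde K^i_{il}+\tilde K^l_{il}).
\]
In the second formula a vertex is counted once for each edge of $E_k$ that it meets, as it must be for the weights to add up to one. The square of an average is at most the sum of the squares of its terms, and no local entry is used twice. Therefore
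\begin{equation}\label{glue}
\|\tilde\theta-\theta_0\|^2\le\sum_{i=1}^p\|\tilde K^i-K_0^i\|_F^2 .
\end{equation}

\section{The estimate $\tilde\theta$ when $p$ is fixed}

Let $U_j^i\in L_i$ be the inverse Fisher information of the $i$-th local model applied to the score of the single observation $X_j^i$, both taken at $K_0^i$. This matrix does not depend on the linear coordinates chosen on $L_i$.

\begin{theorem}\label{fixed}
Let $A$ be the covariance matrix of $g(U_1^1,\ldots,U_1^p)$. If $\mathcal G$ and $K_0$ are fixed and $n\to\infty$, then $\sqrt n(\tilde\theta-\theta_0)$ converges in distribution to $N(0,A)$.
\end{theorem}

\citet{LGM16} deduce this from the classical theory of Bayes estimators. Here it is a by-product of the proof of the next theorem.

\section{The estimate $\tilde\theta$ when $p\to\infty$ and $n\to\infty$}

The conditions of \citet{LGM16} are the following.
\begin{enumerate}
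\item[(1)] $\log p/\log n$ has a positive limit.
\item[(2)] The eigenvalues of $K_0$ lie in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$.
\item[(3)] The colour classes of the local models have bounded size.
\item[(4)] $p^{13}(\log p)^2/\sqrt n\to0$.
\end{enumerate}
We prove a bound for finite samples. The prior enters it only through the bounded quantity
\[
b=\max_i\big(\kappa_2\|D^i\|+|\delta^i-2|\big).
\]

\begin{theorem}\label{main}
Suppose that $\|K_0\|\le\kappa_2$, and let $x$ satisfy
\begin{equation}\label{range}
\max_iS_i\le x\le n/500\qquad\text{and}\qquad b^2\max_ip_i\le nx.
\end{equation}
Then, with probability at least $1-pe^{-x}$,
\[
\|\tilde\theta-\theta_0\|\le44\kappa_2\sqrt{\frac{px}{n}}.
\]
In particular, if $n\ge\max(500p^2,b^2)$, and hence for all large $n$ under Conditions (1)--(4),
\[
\|\tilde\theta-\theta_0\|\le44\kappa_2\frac{p^{3/2}}{\sqrt n}
\]
with probability at least $1-\exp\{-p^2+\log p\}$.
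\end{theorem}

\begin{remark}
Conditions (1) and (3) and the lower bound $\kappa_1$ are not used, and Condition (4) may be replaced by $n\ge500p^2$.
\end{remark}

\begin{remark}\label{exponent}
The proof of Theorem 4.1 in \citet{LGM16} ends with the probability $1-10.4\exp\{-\frac16p^2+\log p\}$, which is smaller than ours. Their statement displays instead
\begin{equation}\label{printed}
1-10.4\exp\{-\tfrac16p^2\log p+\log p\}.
\end{equation}
Taking $x=p^2\log p$ above gives a probability greater than \eqref{printed}, with the error bound multiplied by $\sqrt{\log p}$. We show in Section 6 that this factor cannot be removed under Conditions (1)--(4). The exponent in \eqref{printed} therefore has to be corrected as in their proof.
\end{remark}

\section{The estimate $\tilde\theta$ when the local models have bounded dimension}

For this case \citet{LGM16} let $p\to\infty$ and introduce two more conditions.
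\begin{enumerate}
\item[(4*)] $\log^4p\,\log\log p/\sqrt n\to0$.
\item[(5)] $\max_iS_i\le S^*$ for a constant $S^*$.
\end{enumerate}

\begin{theorem}\label{bounded}
Assume Conditions (2), (4*) and (5), and $\max_ip_i\le n$. Then, for large $p$,
\[
\|\tilde\theta-\theta_0\|\le44\kappa_2\frac{p^{1/2}\log p}{\sqrt n}
\]
with probability at least $1-\exp\{-\log^2p+\log p\}$.
\end{theorem}

\begin{remark}
The hypothesis $\max_ip_i\le n$ does not appear in Theorem 5.1 of \citet{LGM16}, and we make no claim without it. It is automatic when $p\le n$, and so whenever the bound tends to zero. It also follows from Conditions (3) and (5), which together bound $p_i$. Condition (3) is not listed in their theorem, but their proof uses it through their Lemma 8.1.
\end{remark}

\begin{remark}
Under the same hypotheses, the choice $x=2\log p$ in Theorem \ref{main} gives a squared error of order $p\log p/n$ with probability at least $1-1/p$. This is the order found by \citet{Meng14} for the distributed maximum likelihood estimate.
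\end{remark}

\section{The exponent in the probability bound}

The next two results complete Remark \ref{exponent}. They are proved in Section 9.

\begin{proposition}\label{false}
There are a sequence of models satisfying Conditions (1)--(4), with one-hop neighbourhoods, $\delta^i=3$ and $D^i=I$, and a constant $c>0$ such that, for large $p$,
\[
P\Big(\|\tilde\theta-\theta_0\|\ge c\,\frac{p^{3/2}\sqrt{\log p}}{\sqrt n}\Big)\ge\tfrac12\exp\{-\tfrac18p^2\log p\}.
\]
Hence there is no constant $c^*$ for which $\|\tilde\theta-\theta_0\|\le c^*p^{3/2}/\sqrt n$ holds along this sequence with probability at least \eqref{printed}.
\end{proposition}

The neighbourhoods in this example have size of order $p$. For slightly smaller ones the statement is true as displayed.

\begin{proposition}\label{true}
Assume Conditions (2) and (4) and $\max_ip_i=O(p/\log p)$. Then there is a constant $c^*$ such that, for large $p$, $\|\tilde\theta-\theta_0\|\le c^*p^{3/2}/\sqrt n$ with probability at least $1-\exp\{-p^2\log p\}$.
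\end{proposition}

\section{Conclusion}

We have obtained the consistency of the distributed Bayesian estimate from identity \eqref{key} and one deviation bound. The only property of a local model that the two lemmas use is that it is given by a linear space containing the true precision matrix. This is why neither decomposability nor the sizes of the colour classes play a role, and why the three asymptotic regimes differ only in the choice of the number $x$.

\section{Appendix}

We first standardize the local models, then prove the theorems, and finish with the two lemmas on which they rest.

Fix $i$ and put
\[
R=(K_0^i)^{1/2},\qquad Z_j=RX_j^i,\qquad \Omega=R^{-1}K^iR^{-1},\qquad L=R^{-1}L_iR^{-1}.
\]
The $Z_j$ are independent standard normal vectors. The space $L$ has dimension $d=S_i$ and contains $I$. On the positive definite elements of $L$, the posterior density of $\Omega$ is proportional to
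\begin{equation}\label{post}
f(\Omega)=|\Omega|^{m/2}\exp\{-\tfrac12\langle\Omega,W\rangle\},
\end{equation}
where $m=n+\delta^i-2$ and $W=RD^iR+\sum_jZ_jZ_j^t$. Let $\Pi$ be the orthogonal projection onto $L$, and set
\begin{equation}\label{defs}
\Delta=\Pi\sum_{j=1}^n(Z_jZ_j^t-I),\qquad \Gamma=\frac1m\Pi(W-mI).
\end{equation}
Since $m\Gamma-\Delta=\Pi\{RD^iR-(\delta^i-2)I\}$ and $\|R\|^2\le\kappa_2$, we have
\begin{equation}\label{prior}
\|m\Gamma-\Delta\|_F\le b\sqrt{p_i}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Let $s=11\sqrt{x/n}$. By \eqref{range}, $s\le1/2$ and $n\ge500$, so that $m\ge10n/11$ and $ms^2\ge2d$. By Lemma \ref{dev}, the event $\|\Delta\|_F\le9\sqrt{nx}$ has probability at least $1-e^{-x}$. On this event, \eqref{prior} and \eqref{range} give $\|\Gamma\|_F\le10\sqrt{nx}/m\le s$, and Lemma \ref{parts}(a) yields
\[
\|\tilde K^i-K_0^i\|_F=\|R(\E_*\Omega-I)R\|_F\le4\kappa_2s .
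\]
A union bound over $i$ and \eqref{glue} prove the first assertion. The second is the case $x=p^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
For large $p$, the number $x=\log^2p$ satisfies \eqref{range}, so Theorem \ref{main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
In the parameter $\Omega$, the score of $Z_j$ at $I$ is $-\frac12\Pi(Z_jZ_j^t-I)$ and the Fisher information is half the identity map of $L$. Hence
\begin{equation}\label{U}
U_j^i=-R\,\{\Pi(Z_jZ_j^t-I)\}\,R .
\end{equation}
On the event used in the proof of Theorem \ref{main} we have $\|\Delta\|_F\le n$. Since $|m-n|\le b$, \eqref{prior} then gives $\|\Gamma-\Delta/n\|_F\le2b\sqrt{p_i}/m$. We now apply Lemma \ref{parts}(b). For any $x$ satisfying \eqref{range}, with probability at least $1-pe^{-x}$,
\begin{equation}\label{linear}
\max_i\Big\|\tilde K^i-K_0^i-\frac1n\sum_{j=1}^nU_j^i\Big\|_F\le\kappa_2\,\frac{605x+3b\sqrt p}{n}.
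\end{equation}
When the model is fixed, $x$ can be any large constant, so the left side is $O_P(1/n)$. The vectors $g(U_j^1,\ldots,U_j^p)$ are independent, identically distributed and centred, with covariance $A$. The result follows from the linearity of $g$ and the central limit theorem.
\end{proof}

In both lemmas, $L$ is an arbitrary $d$-dimensional linear space of symmetric matrices containing $I$, and $\Delta$ and $\Gamma$ are defined by \eqref{defs}. In the first one the data are fixed.

\begin{lemma}\label{parts}
Let $m>2$, let $W$ be positive definite, and let $\E_*$ denote expectation under the density proportional to \eqref{post} on the positive definite elements of $L$. If $0<s\le1/2$, $2d\le ms^2$ and $\|\Gamma\|_F\le s$, then
\[
\text{\rm(a)}\quad\E_*\|\Omega-I\|_F\le4s,\qquad\qquad
\text{\rm(b)}\quad\|\E_*\Omega-I+\Gamma\|_F\le5s^2 .
\]
\end{lemma}

\begin{proof}
Extend $f$ by zero to all of $L$. Inside the cone, its gradient in $L$ is
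\[
\nabla f=-\frac m2\{\Pi(I-\Omega^{-1})+\Gamma\}f .
\]
As $|\Omega|\Omega^{-1}$ is a polynomial in the entries of $\Omega$ and $m>2$, both $f$ and $\nabla f$ tend to zero at the boundary of the cone, so $f$ is $C^1$ on $L$. Both decay exponentially at infinity, because $\langle\Omega,W\rangle\ge\lambda_{\min}(W)\|\Omega\|_F$ on the cone. Consequently $\nabla f$ and $\operatorname{div}\{(\Omega-I)f\}=d\cdot f+\langle\Omega-I,\nabla f\rangle$ have integral zero over $L$.

(a) Put $r=\|\Omega-I\|_F$ and $Q=(\Omega-I)(I-\Omega^{-1})=\Omega+\Omega^{-1}-2I$. Since $\Omega-I\in L$, the vanishing of the second integral is identity \eqref{key}:
\begin{equation}\label{upper}
\E_*\tr Q=\frac{2d}m-\E_*\langle\Omega-I,\Gamma\rangle\le s^2+s\,\E_*r .
\end{equation}
The eigenvalues $\lambda_l$ of $\Omega$ lie in $(0,1+r]$, so
\[
\tr Q=\sum_l\frac{(\lambda_l-1)^2}{\lambda_l}\ge\frac{r^2}{1+r}\ge2sr-s^2(1+r),
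\]
where the last step is $\{r-s(1+r)\}^2\ge0$. Inserting this in \eqref{upper} gives $(1-s)\E_*r\le2s$, and hence $\E_*r\le4s$.

(b) Since $I-\Omega^{-1}=\Omega-I-Q$, the vanishing of the first integral reads $\E_*\Omega-I+\Gamma=\Pi\,\E_*Q$. The matrix $\E_*Q$ is positive semidefinite, so its Frobenius norm is at most its trace. By \eqref{upper} and (a), the trace is at most $5s^2$.
\end{proof}

\begin{lemma}\label{dev}
If $Z_1,\ldots,Z_n$ are independent standard normal vectors and $d\le x\le n/16$, then $P(\|\Delta\|_F>9\sqrt{nx})\le e^{-x}$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the ball in $L$ with centre $0$ and radius $\rho=\sqrt{x/n}\le1/4$. For $|a|\le1/4$, the power series of the logarithm gives $-a-\frac12\log(1-2a)\le2a^2$. Thus, if $C\in\mathcal B$ has eigenvalues $a_l$,
\[
\E e^{\langle C,\Delta\rangle}=\prod_l\big\{e^{-a_l}(1-2a_l)^{-1/2}\big\}^n\le e^{2n\rho^2}=e^{2x}.
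\]
When $\Delta\ne0$, the ball with centre $\frac34\rho\Delta/\|\Delta\|_F$ and radius $\rho/4$ lies in $\mathcal B$ and fills a fraction $4^{-d}$ of it. On this smaller ball, $\langle C,\Delta\rangle\ge\rho\|\Delta\|_F/2$. Averaging the last display over $C\in\mathcal B$ therefore gives $\E e^{\rho\|\Delta\|_F/2}\le4^de^{2x}$. By Markov's inequality, the probability to be bounded is at most $4^de^{2x-9x/2}\le e^{-x}$.
\end{proof}

\section{Supplementary proofs}

\begin{proof}[Proof of Proposition \ref{false}]
\emph{The models.} Let $q=2^\nu$. Identify $\{1,\ldots,q\}$ with $\mathbb F_2^\nu$, and let $H$ be the orthogonal matrix with entries $h_{il}=q^{-1/2}(-1)^{i\cdot l}$. Let $c_{ll'}$ be the proportion of rows $i$ in which $h_{il}$ and $h_{il'}$ are both positive. These rows are the solutions of two homogeneous linear equations, so $c_{ll'}\ge1/4$.

Take $p=3q$ vertices, named $1,\ldots,q$, $u_1,\ldots,u_q$, $v_1,\ldots,v_q$. Join the vertices $1,\ldots,q$ to each other and to every $u_l$. Join $v_l$ to $u_l$ and to those $i$ for which $h_{il}<0$. Give every vertex and edge its own colour, and let
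\[
K_0=\begin{pmatrix}I&H/2&0\\H^t/2&I&0\\0&0&I\end{pmatrix}\in P_{\mathcal G},\qquad n=p^{27}.
\]
The eigenvalues of $K_0$ are $1/2$, $1$ and $3/2$, and Conditions (1)--(4) hold.

For $i\le q$, the neighbourhood $N_i$ omits only the $v_l$ with $h_{il}>0$. Hence $K_0^i=(K_0)_{N_i,N_i}$, and $u_l\in B_i$ exactly when $h_{il}>0$. The space $L_i$ is defined by the vanishing of a set $F_i$ of entries. This set consists of the ordered pairs $(u_l,u_{l'})$, $l\ne l'$, for which $h_{il}$ and $h_{il'}$ are not both positive, and of some pairs involving a vertex $v_l$.

\emph{The linear term.} Let $Y=K_0X_1\sim N(0,K_0)$ and $T=YY^t-K_0$. In the $i$-th local model, $RZ_1=Y_{N_i}$ and $L^\perp=RL_i^\perp R$. So \eqref{U} gives
\[
U_1^i=K_0^i\Lambda K_0^i-T_{N_i,N_i}
\]
for a symmetric matrix $\Lambda$ supported on $F_i$. At a pair $(u_l,u_{l'})\in F_i$, this equation reads $0=\Lambda_{u_lu_{l'}}-T_{u_lu_{l'}}$. At $(i,i)$ it then reads
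\[
(U_1^i)_{ii}=\frac14\sum_{(u_l,u_{l'})\in F_i}h_{il}h_{il'}T_{u_lu_{l'}}-T_{ii}.
\]
Put $\xi_j=\sum_{i\le q}(U_j^i)_{ii}$. Since $\sum_ih_{il}h_{il'}=0$ for $l\ne l'$, we obtain
\[
\xi_1=-\frac14\sum_{l\ne l'}c_{ll'}T_{u_lu_{l'}}-\sum_{i\le q}T_{ii}=\langle M,T\rangle ,
\]
where $M$ is symmetric and $\|M\|_F^2\ge q(q-1)/256+q\ge q^2/256$. Thus $\xi_1$ is a centred Gaussian quadratic form with variance
\[
\sigma^2=2\|K_0^{1/2}MK_0^{1/2}\|_F^2\ge q^2/512 .
\]
Like every such form, it satisfies $\E\xi_1^4\le15\sigma^4$.

\emph{The lower bound.} Let $x=p^2\log p$, and split the sample into $J=\lfloor x/16\rfloor$ blocks whose sizes differ by at most one. By Lyapunov's central limit theorem, the sum of the $\xi_j$ over a block exceeds $\sigma\sqrt{n/J}$ with probability tending to $P(N(0,1)>1)>e^{-2}$. The blocks are independent, so for large $p$,
\[
P\Big(\frac1n\sum_{j=1}^n\xi_j>\sigma\sqrt{J/n}\Big)\ge e^{-2J}\ge e^{-x/8}.
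\]
Each $\tilde K^i_{ii}$ is a coordinate of $\tilde\theta$. By the Cauchy--Schwarz inequality and \eqref{linear}, with probability at least $e^{-x/8}-pe^{-x}\ge\frac12e^{-x/8}$,
\[
\sqrt q\,\|\tilde\theta-\theta_0\|\ge\sum_{i\le q}(\tilde K^i_{ii}-1)\ge\sigma\sqrt{J/n}-O(qx/n).
\]
As $x/n\to0$, the right side is at least a positive constant times $q\sqrt{x/n}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{true}]
Let $x=p^2\log p$ and $\Xi=\sum_j(X_jX_j^t-\Sigma_0)$. Apply Lemma \ref{dev} to the vectors $K_0^{1/2}X_j$ and the space of all symmetric $p\times p$ matrices. It gives $\|\Xi\|_F\le9\kappa_1^{-1}\sqrt{nx}$ with probability at least $1-e^{-x}$. In the $i$-th local model, $\|\Delta\|_F\le\kappa_2\|\Xi_{N_i,N_i}\|_F$. By \eqref{prior}, on this event and for large $p$, Lemma \ref{parts} applies to that model with
\[
s_i=\frac{2\kappa_2}{n}\|\Xi_{N_i,N_i}\|_F+\frac{2p}{\sqrt n}.
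\]
Since $l\in N_i$ if and only if $i\in N_l$, an entry of $\Xi$ belongs to at most $\max_lp_l$ of the submatrices $\Xi_{N_i,N_i}$. Hence, by \eqref{glue},
\[
\|\tilde\theta-\theta_0\|^2\le16\kappa_2^2\sum_{i=1}^ps_i^2=O\Big(\frac{x\max_lp_l+p^3}{n}\Big)=O\Big(\frac{p^3}{n}\Big).\qedhere
\]
\end{proof}

\end{document}
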